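# Private Federated Sampling in $\widetilde\Theta(\sqrt\kappa)$ Communication Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, the number of rounds needed to sample from a federated posterior when all messages must be differentially private against the server and the other clients. Suppose that $N$ clients hold $n$ convex, $G$-Lipschitz, $\beta$-smooth losses, and that the prior is Gaussian with precision $m$. Our algorithm reaches total variation error $\epsilon$ in $\widetilde O(\sqrt\kappa)$ rounds, where $\kappa=\max(1,n\beta/m)$. The dimension $d$ and the accuracy enter only through logarithms, and neither bounded heterogeneity nor Hessian smoothness is assumed. The whole transcript has Gaussian privacy parameter $\widetilde O(G\sqrt{N/m})$, which is optimal up to logarithms for any number of rounds. For generalized linear models such as logistic regression, we obtain the same bounds with the smaller, spectral condition number. Conversely, for $\kappa$ up to a small power of $d$, every private protocol needs $\Omega(\sqrt\kappa\log d)$ rounds in both settings. This holds even with messages of unlimited length, where one round suffices without privacy.

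## 1 Introduction

Federated learning (FL) leaves data on the clients because the data are sensitive. A Bayesian FL algorithm therefore has three tasks: to sample the global posterior accurately, to use few communication rounds, and to protect individual records.

Recent progress on the first two tasks has come at the expense of the third. Federated averaging Langevin dynamics (FA-LD, Deng et al., 2024) lets each client generate its own noise. It has a differential privacy guarantee, but its round bound is of order $d/\epsilon^2$, and its authors report trade-offs among the three tasks. Federated Hamiltonian Monte Carlo with a shared momentum (FA-HMC, Liang et al., 2025) needs $\widetilde O(\sqrt d/\epsilon)$ rounds. The adaptive variant AFHMC (Liang et al., 2026) also exchanges exact gradients. It needs $\widetilde O((d/\epsilon^2)^{1/3})$ rounds, and logarithmically many when heterogeneity is low. However, each AFHMC message is a deterministic function of the client's data and of quantities known to the server, so it is not differentially private.

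The target itself does not force this loss, since an exact posterior sample is private (Wang et al., 2015; Gopi et al., 2022). We ask how many rounds are needed when the *entire transcript* must be about as private as one sample from a client's own subposterior.

The answer is $\widetilde\Theta(\sqrt\kappa)$. Privacy is compatible with polylogarithmic dependence on $d/\epsilon$ under arbitrary heterogeneity, but it prevents bandwidth from replacing interaction.

## 2 Related Works and Our Contributions

**Private sampling.** Noise added for sampling has been used for privacy in centralized Langevin methods (Wang et al., 2015; Ganesh et al., 2023) and in federated ones (Liu and Simeone, 2021; Deng et al., 2024). We use the untrusted-server model of Lowy and Razaviyayn (2023). Releasing gradient differences with reduced noise is an established idea in private optimization (Arora et al., 2023; Murata and Suzuki, 2023). For sampling, the accumulated noise must also have the correct law.

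**Fast non-private sampling.** Parallel Picard iteration gives polylogarithmically many rounds at fixed $\kappa$ (Shen and Lee, 2019; Anari et al., 2024). Its iterations reuse one noise path, so their differences expose noiseless gradient differences. With one gradient query per round and fixed $\kappa$ and $\epsilon$, $d^{o(1)}$ rounds suffice (OpenAI, 2026), but polylogarithmically many do not (Zhou and Suzuki, 2026). Our acceleration rests on the entropy decay theorem of Lu (2026).

**Round lower bounds.** Existing bounds cover restricted optimization algorithms (Arjevani and Shamir, 2015), oracle-based parallel samplers (Dogariu, 2026), and locally private protocols (Dagan and Feldman, 2020; Joseph et al., 2020). In our model a client may process its whole dataset jointly and send any private message. Our proof follows the pattern of pointer chasing (Nisan and Wigderson, 1993).

Our contributions are as follows.

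1. We give a sampler with a private transcript that uses $\widetilde O(\sqrt\kappa)$ rounds for all convex, Lipschitz, smooth losses (Theorem 1). We know of no earlier private federated sampler whose round count is polylogarithmic in $d/\epsilon$.
2. For generalized linear models, we replace $n\beta/m$ by the spectral condition number, which can be smaller by a factor of order $d$ (Theorem 2).
3. We prove matching lower bounds for arbitrary private protocols (Theorem 3 and Proposition 4).
4. We compress the messages to near-linear size in $d$ for fixed $N$ and $\kappa$ (Proposition 5).

## 3 Motivation and Algorithm

Client $c\in[N]$ holds a list $\mathcal S_c$ of records, and there are $n\ge N$ records in total. The target on $\mathbb R^d$ is
$$
\pi(\theta)\propto\exp\Big(-\frac m2|\theta-\theta_{\rm pr}|^2-F(\theta)\Big),\qquad F=\sum_cF_c,\qquad F_c=\sum_{z\in\mathcal S_c}\ell(\cdot\,;z).
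$$
The prior, the list sizes and the constants in our assumptions are public. In one *round*, the server writes to all clients and each client replies. The server produces the output.

A protocol is **$\mu$-private** if the following holds for every client and every strategy of the remaining parties. When one record of that client is replaced, their joint views in the two cases are at least as hard to distinguish as $\mathcal N(0,1)$ and $\mathcal N(\mu,1)$. This is Gaussian differential privacy (Dong et al., 2022). Accuracy is required when all parties follow the protocol.

In this section and in the proofs, we rescale to $m=1$. For the algorithm we also translate to $\theta_{\rm pr}=0$.

**The dynamics.** Fix $h\ll1/\kappa$ and write $\theta=Y+Z$, where
$$
\begin{aligned}
dY&=V\,dt,\\
dV&=-\big(Y+2V+(1-h)\nabla F(\theta)\big)dt+2\sqrt{1-h}\,dW^V,\\
dZ&=-\big(Z/h+\nabla F(\theta)\big)dt+\sqrt2\,dW^Z .
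\end{aligned}\tag{1}
$$
The kinetic part $(Y,V)$ provides acceleration. The small, rough part $Z$ makes time averages of each record's gradient insensitive to perturbations, which is what lets the clients use little noise.

For $\mathbf e=(1-h,1)^\top$ we have $\operatorname{diag}(4(1-h),2)-\mathbf e\mathbf e^\top\succeq\operatorname{diag}(0,1/2)$. The noise in $(V,Z)$ can therefore be written as
$$
-\mathbf e\,dB+(0,2^{-1/2}dW)+dW^\circ ,
$$
where $B,W,W^\circ$ are independent Brownian motions and $B,W$ are standard. The motion $B$ enters exactly as the force does, through $\nabla F\,dt+dB$. The clients can thus generate part of $B$ and use it to mask their gradients.

**Windows.** We simulate (1) on windows of length $\tau=\sqrt h$, where $1/\tau$ is an integer. Fix an integer $J$ and put
$$
h_l=4^{-l}h,\qquad \eta=h_J,\qquad K=\tau/\eta .
$$
A *path* $y\in(\mathbb R^d)^K$ is identified with a step function on $[0,\tau)$, and $\|y\|^2=K^{-1}\sum_k|y_k|^2$. Gradients act on paths pointwise.

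The server draws $W$, $W^\circ$ and the bridges of $B$ between grid points. The remaining randomness is the path $\xi$ of slopes of $B$, whose entries must be independent $\mathcal N(0,I/\eta)$. If the force is replaced by a path $g$, the positions at the grid times are $x-\mathcal I(g+\xi)$. Here $x$ is known to the server, and
$$
(\mathcal Iy)_k=\int_0^{k\eta}\psi(k\eta-t)\,y(t)\,dt,\qquad \psi(t)=(1-h)te^{-t}+e^{-t/h}.
$$
We seek $g\approx\nabla F(x-\mathcal I(g+\xi))$.

The server stores $g+\xi$ in a table with $J+1$ slots. Slot $j$ holds a gradient correction and noise shaped by an operator $A_j$, where $\sum_jA_j^2\preceq I$. Overwriting a slot uses fresh noise but leaves the law of the total noise unchanged. Below, each $\zeta$ is a fresh standard Gaussian.

> **Algorithm 1: Private multilevel federated sampler**
>
> The server draws $Y,V\sim\mathcal N(0,(1-h)I)$ and $Z\sim\mathcal N(0,hI)$ independently.
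>
> **For** each of $T/\tau$ windows:
>
> 1. The server computes $x$. It sets $y^\circ=\eta^{-1/2}(I-\sum_jA_j^2)^{1/2}\zeta$ and $y^j=\eta^{-1/2}A_j\zeta$ for $0\le j\le J$.
> 2. **For** sweeps $s=1,\dots,S$ and levels $j=0,\dots,J$:
>    - The server broadcasts $q=x-\mathcal I(y^\circ+\sum_iy^i)$.
>    - Client $c$ replies with $\sum_{z\in\mathcal S_c}D_z^j+(N\eta)^{-1/2}A_j\zeta$.
>    - The server overwrites $y^j$ with the sum of the replies.
> 3. The server advances $(Y,V,Z)$ with $g+\xi=y^\circ+\sum_jy^j$.
>
> **Output** $Y+Z+2^{-J/2}\zeta$.

At level zero, $D^0_z=\nabla\ell(q;z)$. For $j\ge1$, let $q'$ be the previous broadcast. We use one of two rules.

**Rule I (general losses).** Let $\Pi_l$ average a path over consecutive blocks of length $h_l$. Put $\Delta_0=\Pi_0$ and $\Delta_l=\Pi_l-\Pi_{l-1}$. These are orthogonal projections with sum $I$. Take $S=1$ and
$$
A_j=(J+1)^{-1/2}\sum_{l=0}^J2^{-(j-l)_+}\Delta_l .
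$$
Let $D_z^j$ be $\nabla\ell(q;z)-\nabla\ell(q';z)$, scaled down if necessary so that $\|A_j^{-1}D^j_z\|\le\Gamma$.

**Rule II (generalized linear models).** Suppose that $\ell(\cdot\,;z)$ depends only on a projection $P_z\theta$. Take $S=J$, $A_j=2^{-j-1}I$, and
$$
D^j_z=\nabla\ell\big(q'+\operatorname{clip}_{2^{-j}r}(P_z(q-q'));z\big)-\nabla\ell(q';z).
$$
Here $\operatorname{clip}_\rho$ projects each entry onto the ball of radius $\rho$.

Clipping guarantees privacy whatever the server broadcasts. The main task is to show that it is inactive in the last sweep of an honest run.

## 4 Convergence Analysis

Let $\kappa\ge1$. We use Assumption 1 together with either Assumption 2 or Assumption 3.

**Assumption 1 (Convex and Lipschitz).** For every possible record $z$, the loss $\ell(\cdot\,;z)$ is convex and differentiable, and $|\nabla\ell|\le G$.

**Assumption 2 (Smoothness).** Every $\nabla\ell(\cdot\,;z)$ is $\beta$-Lipschitz, and $n\beta\le\kappa m$.

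**Assumption 3 (Generalized linear model).** For every $z$ there are an orthogonal projection $P_z$ of rank at most $p$ and a number $\beta_z\le\lambda G$ such that $\ell(\theta;z)=\ell(P_z\theta;z)$, $\nabla^2\ell\preceq\beta_zP_z$, and $\nabla^2\ell$ is $\lambda\beta_z$-Lipschitz in operator norm. The dataset satisfies $\sum_z\beta_zP_z\preceq\kappa mI$.

Put $L=\log(2+d+n+\kappa+(G^2+\lambda^2)/m+1/\epsilon)$, with $\lambda=0$ under Assumption 2. The notation $\widetilde O$ hides powers of $L$. Throughout, $T=J=\lceil C_1L\rceil$, and $C_0,C_1,C_2$ are sufficiently large absolute constants.

**Theorem 1 (General losses).** *Under Assumptions 1 and 2, run Rule I with $1/\tau=\lceil C_0\sqrt\kappa\rceil$ and $\Gamma=C_2J^3G/\sqrt m$. The output is within total variation distance $\epsilon$ of $\pi$. The algorithm uses $O(\sqrt\kappa L^2)$ rounds and is $\mu$-private with*
$$
\mu=O\big(L^4G\sqrt{N/m}\big).
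$$

**Sketch of proof.** Refreshing slot $j$ moves the path by about $2^{-j}\sqrt{hd}$, so smoothness alone would lose a factor $\sqrt d$. We prove a dimension-free form of Davie's (2007) averaging estimate. For any vector field bounded by $G$, the refresh changes its time average over a block of length $h_l$ by only $\widetilde O(G2^{l-j})$. This is the profile of $A_j$. An induction transfers the estimate from the exact solutions to the broadcasts.

**Theorem 2 (Generalized linear models).** *Under Assumptions 1 and 3, run Rule II with $1/\tau=\lceil C_0(\sqrt\kappa+J\lambda\sqrt{p/m})\rceil$ and $r=50\sqrt{hpJ}$. The output is within total variation distance $\epsilon$ of $\pi$. The algorithm uses $O(\sqrt\kappa L^3+\lambda\sqrt{p/m}\,L^4)$ rounds and is $\mu$-private with*
$$
\mu=O\big(LG\sqrt{N/m}\big).
$$

**Remark.** For logistic regression with features $|a_z|\le G$, take $p=1$, $\lambda=G$ and $\kappa=\max(1,\|\sum_za_za_z^\top\|_{\rm op}/(4m))$. In the private regime $G^2\le m$, the round count is $\widetilde O(\sqrt\kappa)$. In both theorems the number of gradient evaluations is $e^{O(L)}$, which is polynomial in the parameters.

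The next two results show that these guarantees are optimal up to logarithms.

**Theorem 3 (Round lower bound).** *There is $c>0$ such that the following holds for all large $d$ and all $64\le\kappa\le d^{1/1000}$. There is a loss satisfying Assumption 1 with $G/\sqrt m=d^{-1/5}$ for which every $1$-private two-client protocol needs at least*
$$
c\sqrt\kappa\log d
$$
*rounds to reach total variation error $1/2$ for all prior means and all datasets satisfying Assumption 2. The same holds with Assumption 3, for $p=1$ and $\lambda^2=m$. Message length and local computation are unrestricted.*

On these instances, Theorems 1 and 2 use $\widetilde O(\sqrt\kappa)$ rounds and give the much stronger privacy level $\widetilde O(d^{-1/5})$.

**Proposition 4 (Privacy lower bound).** *Let $\mu\le1$, and let each client have at least $1/\mu$ records. If a $\mu$-private protocol has total variation error at most $0.01$ for all linear $G$-Lipschitz losses in dimension one, then $\mu\ge G\sqrt{N/m}/22$.*

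Algorithm 1 sends whole paths, but they can be compressed. Let $\theta^*$ be the posterior mode.

**Proposition 5 (Message length).** *Suppose that fresh public randomness is available in each round. Both rules can be implemented in the same number of rounds so that the server only forwards messages, and each client message consists of one vector in $\mathbb R^d$ and*
$$
\widetilde O\big(N\kappa^4(d+m|\theta^*-\theta_{\rm pr}|^2)\big)
$$
*bits in expectation. The sampling error is at most $2\epsilon$. Every adversary's view is within total variation distance $\epsilon$ of a view of a $\sqrt2\mu$-private protocol.*

| Method | Rounds, up to logarithms | Private transcript |
|---|---|---|
| FA-LD | $d/\epsilon^2$ | yes |
| FA-HMC with shared momentum | $\sqrt d/\epsilon$ | no |
| AFHMC | $(d/\epsilon^2)^{1/3}$ | no |
| Parallel Picard iteration | $\kappa$ | no |
| Algorithm 1 | $\sqrt\kappa$ | yes |
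| Any private protocol | at least $\sqrt\kappa$ | yes |

*Table 1. The first three rows suppress $\kappa$ and measure Wasserstein error. The round bounds in the first four rows do not require Lipschitz losses.*

## 5 Conclusions and Discussions

Under the assumptions above, a federated sampler can attain nearly optimal privacy and a nearly optimal number of rounds together, at high accuracy and under any heterogeneity. The remaining $\sqrt\kappa$ rounds cannot be removed by sending longer private messages.

**Limitations.** Strong convexity comes from the Gaussian prior. We obtain the spectral condition number only under Assumption 3. We do not prove a polylogarithmic bound when only the sum of general losses is known to be well conditioned. The logarithmic factors, the range of $\kappa$ in Theorem 3, and the factor $N\kappa^4$ in Proposition 5 are not optimized. We report no experiments.

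## References

- Anari, Chewi, Vuong (2024). Fast parallel sampling under isoperimetry. COLT.
- Aras, Lee, Pananjady, Courtade (2019). A family of Bayesian Cramér–Rao bounds, and inequalities for log-concave priors. ISIT.
- Arjevani, Shamir (2015). Communication complexity of distributed convex learning and optimization. NeurIPS.
- Arnaudon, Thalmaier, Wang (2006). Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below. Bull. Sci. Math.
- Arora, Bassily, González, Guzmán, Menart, Ullah (2023). Faster rates of convergence to stationary points in differentially private optimization. ICML.
- Beimel, Nissim, Omri (2008). Distributed private data analysis: simultaneously solving how and what. CRYPTO.
- Cai, Chakraborty, Vuursteen (2024). Optimal federated learning for nonparametric regression with heterogeneous distributed differential privacy constraints. Preprint.
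- Dagan, Feldman (2020). Interaction is necessary for distributed learning with privacy or communication constraints. STOC.
- Davie (2007). Uniqueness of solutions of stochastic differential equations. IMRN.
- Deng, Zhang, Ma, Song, Lin (2024). On convergence of federated averaging Langevin dynamics. UAI.
- Dogariu (2026). Sharp lower bounds for parallel log-concave sampling. arXiv:2611.15849.
- Dong, Roth, Su (2022). Gaussian differential privacy. JRSS B.
- Ford, Kac, Mazur (1965). Statistical mechanics of assemblies of coupled oscillators. J. Math. Phys.
- Ganesh, Thakurta, Upadhyay (2023). Universality of Langevin diffusion for private optimization, with applications to sampling from Rashomon sets. COLT.
- Gopi, Lee, Liu (2022). Private convex optimization via exponential mechanism. COLT.
- Havasi, Peharz, Hernández-Lobato (2019). Minimal random code learning. ICLR.
- Joseph, Mao, Roth (2020). Exponential separations in local differential privacy. SODA.
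- Lê (2020). A stochastic sewing lemma and applications. Electron. J. Probab.
- Liang, Zhang, Deng, Song, Lin (2025). Bayesian federated learning with Hamiltonian Monte Carlo: algorithm and theory. JCGS.
- Liang, Wang, Lin, Song (2026). Breaking the $\sqrt d$ communication barrier in federated sampling with adaptive Hamiltonian Monte Carlo. arXiv:2611.11744.
- Liu, Simeone (2021). Wireless federated Langevin Monte Carlo. arXiv:2108.07644.
- Lowy, Razaviyayn (2023). Private federated learning without a trusted server. ICLR.
- Lu (2026). A sharp hypocoercive entropy decay estimate for underdamped Langevin dynamics. arXiv:2605.01933.
- Meckes (2019). *The Random Matrix Theory of the Classical Compact Groups.* Cambridge University Press.
- Murata, Suzuki (2023). DIFF2: differential private optimization via gradient differences for nonconvex distributed learning. ICML.
- Nisan, Wigderson (1993). Rounds in communication complexity revisited. SIAM J. Comput.
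- OpenAI (2026). Subpolynomial query complexity for well-conditioned log-concave sampling. Preprint.
- Pisier (1986). Probabilistic methods in the geometry of Banach spaces. Lecture Notes in Math. 1206.
- Ricard, Xu (2016). A noncommutative martingale convexity inequality. Ann. Probab.
- Shah, Chen, Ballé, Kairouz, Theis (2022). Optimal compression of locally differentially private mechanisms. AISTATS.
- Shen, Lee (2019). The randomized midpoint method for log-concave sampling. NeurIPS.
- Wang, Fienberg, Smola (2015). Privacy for free: posterior sampling and stochastic gradient Monte Carlo. ICML.
- Zhou, Suzuki (2026). Towards the query complexity of sampling under strong log-concavity and log-Sobolev inequalities. arXiv:2611.05813.

# Appendix

## A Notations and Cited Results

The letter $C$ denotes an absolute constant. We write $\mathsf P$ for any quantity at most $J^Ce^{CL}$, with $C$ independent of $C_1$. Choosing $C_1$ last makes $\mathsf P2^{-J/2}$ smaller than any fixed power of $e^{-L}$.

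Under either set of assumptions, $|\nabla F|\le nG$, $\nabla F$ is $\kappa$-Lipschitz, and $h\kappa\le C_0^{-2}$. On $[0,\tau]$,
$$
0\le\psi\le2,\qquad \psi(0)=1,\qquad \int\psi\le2h,\qquad \int|\psi'|\le2 .
$$
Hence $\mathcal I$ has norm at most $2h$, both for $\|\cdot\|$ and for $\|y\|_\infty=\max_k|y_k|$.

We use the following results.

**(F1)** (Dong et al., 2022.) Adding standard Gaussian noise to a statistic of Euclidean sensitivity $\mu$ is $\mu$-private. Squared parameters add under adaptive composition. Replacing $k$ records gives parameter $k\mu$. Neighboring laws of a $1$-private mechanism have $\chi^2$-divergence at most $e-1$.

**(F2)** (Lu, 2026, Theorem 2.3, with friction $2$.) Let $U$ be smooth and $1$-strongly convex, with bounded derivatives of each order at least two. Along
$$dX=V\,dt,\qquad dV=-(\nabla U(X)+2V)\,dt+2\,dW,$$
the relative entropy to equilibrium at time $t$ is at most $\frac97e^{-t/18}$ times its initial value.

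**(F3)** Let $\zeta,\zeta'$ be independent standard Gaussians and let $\Psi$ be a Lipschitz vector-valued map. For $J\ge2$,
$$\|\Psi(\zeta)-\Psi(\zeta')\|_{L^J}\le C\sqrt J\operatorname{ess\,sup}\|\nabla\Psi\|_{\rm F}$$
(Pisier, 1986). If $\Psi$ is $1$-Lipschitz with values in $\mathbb R^p$, then $\mathbb E|\Psi-\mathbb E\Psi|^2\le p$ and $\mathbb P(|\Psi-\mathbb E\Psi|>\sqrt p+t)\le e^{-t^2/2}$.

**(F4)** Euclidean martingale differences satisfy $\|\sum_iM_i\|_{L^J}^2\le(J-1)\sum_i\|M_i\|_{L^J}^2$ for $J\ge2$ (Ricard and Xu, 2016).

**(F5)** Haar measure on $SO(k)$, $k\ge3$, with the Frobenius metric satisfies a log-Sobolev inequality with constant $C/k$ (Meckes, 2019).

## B Proofs

### B.1 Main proof

**Privacy and rounds.** Replacing one record changes the whitened mean of a level-$j$ reply by at most $2\sqrt{N\tau}\sup_z\|A_j^{-1}D_z^j\|$, whatever the broadcasts are.

Under Rule I, this supremum is at most $\Gamma$. So (F1) gives $\mu^2\le4NT(J+1)\Gamma^2$.

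Under Rule II, it is at most $2G$ for $j=0$ and $2\lambda rG$ for $j\ge1$. The choice of $\tau$ ensures $J\lambda^2r^2\le1$, so $\mu^2\le32NTSG^2$.

In both cases there are $TS(J+1)/\tau$ rounds. This proves the stated privacy and round bounds.

**Reduction of accuracy to one window.** Let $g$ be the sum of the gradient parts of the final table, and let $\hat\theta$ be the resulting path of positions. Always $\|g\|\le\mathsf P$. By Lemma B.2, it suffices to prove, from every starting state, that
$$
\mathbb E\|g-\nabla F(\hat\theta)\|\le\mathsf P2^{-J}.\tag{2}
$$
From now on we absorb $-\mathcal Iy^\circ$ into $x$.

**Proof of Theorem 1.** For $0\le j\le J+1$, let $q^j$ be the table's position path after $j$ rounds, and let $\xi^j$ be the total noise in its slots. Let $\theta^j$ solve
$$
\theta^j=x-\mathcal I(\nabla F(\theta^j)+\xi^j).\tag{3}
$$
The solution exists and is unique because $\mathcal I$ is strictly lower triangular. Put $E_z^j=\nabla\ell(\theta^{j+1};z)-\nabla\ell(\theta^j;z)$.

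The noise $\xi^{j+1}$ is obtained from $\xi^j$ by resampling slot $j$. Lemma B.5 and Markov's inequality therefore show that, with probability at least $1-n(J+1)e^{-J}$,
$$
\|A_j^{-1}E_z^j\|\le\Gamma/3\qquad\text{for all }z\text{ and }j.\tag{4}
$$

Assume (4) and put $e_j=\|q^j-\theta^j\|$. We show by induction that no clipping occurs and that
$$
e_j\le Chn\Gamma\,2^{-j}/\sqrt{J+1}.\tag{5}
$$
Initially $e_0\le2hnG$. If no clipping has occurred through level $j$, the gradient parts telescope to $\nabla F(q^j)$. Hence
$$
q^{j+1}-\theta^{j+1}=\mathcal I\Big(\sum_zE_z^j+\nabla F(\theta^j)-\nabla F(q^j)\Big).
$$
Lemma B.3 gives
$$e_{j+1}\le C'hn\Gamma2^{-j}/\sqrt{J+1}+2h\kappa e_j.$$
Since $2h\kappa\le1/4$, this proves (5) for $j+1$.

For $j<J$, we have $\|A_{j+1}^{-1}A_j\|\le2$ and $\|A_{j+1}^{-1}\|\le2^{j+1}\sqrt{J+1}$. Thus
$$
\begin{aligned}
\big\|A_{j+1}^{-1}\big(\nabla\ell(q^{j+1};z)-\nabla\ell(q^j;z)\big)\big\|
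&\le\tfrac23\Gamma+2^{j+1}\sqrt{J+1}\,\beta(e_{j+1}+e_j)\\
&\le(\tfrac23+Chn\beta)\Gamma\le\Gamma .
\end{aligned}
$$
So level $j+1$ is not clipped, which completes the induction.

On the event (4), we now have $g=\nabla F(q^J)$ and $\hat\theta=q^{J+1}$. The difference $q^{J+1}-q^J$ comes from overwriting slot $J$. Both parts of Lemma B.3 together give $\mathbb E\|q^{J+1}-q^J\|\le\mathsf P2^{-J}$. The complement of (4) contributes at most $\mathsf Pe^{-J}$. This proves (2). ∎

**Proof of Theorem 2.** At a single grid point, let $g^j(q',\delta)=\sum_zD_z^j$, where $\delta=q-q'$. For $j\ge1$,
$$
|g^j(q',\delta)-g^j(\tilde q',\tilde\delta)|\le\kappa|\delta-\tilde\delta|+\kappa\lambda r2^{-j}|q'-\tilde q'|.\tag{6}
$$
To obtain the first term, pair with a unit vector $v$ and apply Cauchy–Schwarz to $\sum_z\beta_z|P_zv||P_z(\delta-\tilde\delta)|$. For the second, the derivative of $D_z^j$ in $q'$ lies between $\pm\lambda\beta_zr2^{-j}P_z$.

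Condition on $x$. Let $u^{s,j}=\mathcal Iy^j$ after sweep $s$, and give tables the norm $\|u\|_*=\max_j2^j\|u^j\|_\infty$. The increment between consecutive position paths is
$$
\delta^{s,j}=u^{s-1,j-1}-u^{s,j-1},\qquad 1\le j\le J+1 .
$$

*A sweep is a contraction.* Compare two sweeps with standard Gaussian noises $\zeta$ and $\tilde\zeta$. Let their initial tables be at distance $a$ and their final tables at distance $b$. Their broadcasts differ by at most $2(a+b)$, and their level-$j$ increments by at most $2^{1-j}(a+b)$. By (6), the bound $\lambda r\le1$, and Lemma B.3,
$$
b\le8h\kappa(a+b)+\sqrt h\,|\zeta-\tilde\zeta|,\qquad\text{so}\qquad b\le\tfrac12a+\tfrac32\sqrt h\,|\zeta-\tilde\zeta|.\tag{7}
$$

*The last increments concentrate.* The initial table is a $\sqrt h$-Lipschitz function of its noise. By (7), each $u^s$ is a $3\sqrt h$-Lipschitz function of all the slot noises. Hence each $2^j\delta^{S,j}_k$ is $12\sqrt h$-Lipschitz.

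*They are nearly centered.* Apply the same $S-1$ random sweeps to $u^0$ and $u^1$. By (7),
$$\|\mathbb Eu^S-\mathbb Eu^{S-1}\|_*\le2^{1-S}\,\mathbb E\|u^1-u^0\|_*\le\mathsf P2^{-J}.$$
Therefore $2^j|\mathbb E\delta_k^{S,j}|\le\sqrt h$.

By (F3), $|P_z\delta^{S,j}_k|\le2^{-j}r$ except with probability $e^{-3J}$. There are $nJK=nJ4^J/\tau$ triples $(z,j,k)$. So the last sweep is unclipped except with probability $\mathsf P2^{-J}$.

When it is unclipped, $g=\nabla F(\hat\theta-\delta^{S,J+1})$. Also $\mathbb E\|\delta^{S,J+1}\|\le C2^{-J}\sqrt{hd}$ by (F3). This proves (2). ∎

### B.2 Ideal process

**Lemma B.1.** *Start (1) from the initial law of Algorithm 1. Then $\mathrm{KL}(\operatorname{law}(\theta_T)\,\|\,\pi)\le n^2G^2e^{-T/18}$.*

*Proof.* We represent $Z$ by a bath of oscillators, in the spirit of Ford, Kac and Mazur (1965).

First let $F$ be mollified by a Gaussian, and let $\nu=\sum_i\nu_i\delta_{\omega_i}$ be a finitely supported probability measure on $[0,\infty)$. Define
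$$
U(X)=\sum_i\frac{1+\omega_i^2}{2}|X_i|^2+F(\theta),\qquad \theta=\sum_i\sqrt{\nu_i(1+\omega_i^2)}\,X_i .
$$
Under the law proportional to $e^{-U}$, we have $\theta\sim\pi$.

Start the dynamics of (F2) from its equilibrium for $F=0$. The initial entropy equals $\mathrm{KL}(\mathcal N(0,I)\|\pi)$, which is at most $n^2G^2/2$ by the log-Sobolev inequality for $\pi$. So (F2) gives the claimed bound for this system.

By variation of constants,
$$
\theta_t=\theta_t^{\rm free}-\int_0^t\psi_\nu(t-s)\nabla F(\theta_s)\,ds .\tag{8}
$$
Here $\theta^{\rm free}$ is a stationary Gaussian process with covariance $c_\nu(t)I$, and
$$
c_\nu(t)=e^{-t}\!\int\Big(\cos\omega t+\frac{\sin\omega t}{\omega}\Big)d\nu,\qquad
\psi_\nu=-c_\nu'=e^{-t}\!\int(1+\omega^2)\frac{\sin\omega t}\omega\,d\nu .
$$
System (1) also has the form (8), with kernel $\psi$ and covariance $1-\int_0^t\psi$. It corresponds to the probability measure
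$$
\nu=(1-h)\delta_0+\frac2\pi\,\frac{\omega^2\,d\omega}{(1+\omega^2)(b^2+\omega^2)},\qquad b=1/h-1,
$$
because $\frac2\pi\int_0^\infty\frac{\omega\sin\omega t}{b^2+\omega^2}\,d\omega=e^{-bt}$ for $t>0$.

To approximate this $\nu$, move its mass beyond a large cutoff to the origin, and then discretize. The kernels converge in $L^2[0,T]$, by Plancherel's theorem for the first step and uniform continuity for the second.

The spectral densities of the free processes converge in $L^1$, since they are mixtures of probability densities that depend continuously on $\omega$. Driving these processes by one white noise makes them converge in mean square, uniformly in $t$.

Cauchy–Schwarz and Grönwall's inequality in (8) now show that $\theta_T$ converges in mean square, also as the mollification is removed. Lower semicontinuity of relative entropy finishes the proof. ∎

### B.3 Discrete error control

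**Lemma B.2.** *If (2) holds in every window, the output is within total variation distance $\mathsf P2^{-J/2}+nGe^{-T/36}\le\epsilon$ of $\pi$.*

*Proof.* The noise in the final table, including $y^\circ$, has law $\mathcal N(0,I/\eta)$. It is independent of the starting state, of $W$ and $W^\circ$, and of the bridges. So the algorithm solves (1) with the correct Brownian motions and with force $g$.

Its state is the stationary process for $F=0$ plus the linear response to $g$, and therefore has fourth moment at most $\mathsf P$. Within one step, its position moves by at most $\mathsf P\sqrt\eta\le\mathsf P2^{-J}$ in expectation. Thus (2) gives
$$\mathbb E\,\mathcal R\le\mathsf P2^{-J},\qquad \mathcal R=\int_0^\tau|g(t)-\nabla F(\hat\theta_t)|\,dt.$$

Run (1) for one window from the same state with the same noise. Since $\kappa\int\psi\le1/2$, the two forces differ by at most $2\mathcal R$ in $L^1$. The final states then differ by at most $C\mathcal R$.

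The exact time-$\tau$ kernel is $\mathsf P$-Lipschitz from Euclidean distance to total variation. Indeed, steer a difference of initial states to zero deterministically, using a cubic in $Y$, its derivative in $V$, and a linear function in $Z$. The extra drifts in $V$ and $Z$ are at most $\mathsf P$ times the initial difference. Girsanov's theorem and Pinsker's inequality give the claim. The final Gaussian smoothing is $C2^{J/2}$-Lipschitz in the same sense.

Now replace the algorithm's windows by exact ones, starting with the last. The total change in the output law is at most $\mathsf P2^{-J/2}$. The smoothing changes $\pi$ by at most $2^{-J/2}\mathbb E_\pi|\nabla\log\pi|\le\mathsf P2^{-J/2}$. Lemma B.1 and Pinsker's inequality complete the proof. ∎

### B.4 Lemmas

**Lemma B.3.** *Let $|v|$ be the Euclidean norm of a path. Under both rules,*
$$\|\eta^{-1/2}\mathcal IA_jv\|_\infty\le C\sqrt{h_j}\,|v|,$$
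*with $C=1$ under Rule II. Under Rule I, the operator norm satisfies $\|\mathcal IA_j\|\le Ch2^{-j}/\sqrt{J+1}$.*

*Proof.* Let $\varphi(t)=\psi(k\eta-t)\mathbf 1_{t<k\eta}$. By Cauchy–Schwarz, the first claim follows from $\|A_j\Pi_J\varphi\|_{L^2}^2\le Ch_j$. Under Rule II this holds with $C=1$, because $\int\varphi^2\le4h$.

The function $\varphi$ has bounded total variation, so $\|\varphi-\Pi_l\varphi\|_{L^2}^2\le Ch_l$. Hence $\|\Delta_l\varphi\|_{L^2}^2\le Ch_l$ for all $l$. The claim for Rule I follows from $4^{-(j-l)_+}h_l\le h_j$.

For the operator norm, let $y$ lie in the range of $\Delta_l$, with $l\ge1$. Its primitive is bounded pointwise by $h_{l-1}$ times the block average of $|y(t)|$ at level $l-1$. Integration by parts and Young's inequality give $\|\mathcal Iy\|\le3h_{l-1}\|y\|$. Thus $\|\mathcal I\Delta_l\|\le Ch_l$ for all $l$. Finally, $\sum_l2^{-(j-l)_+}h_l\le Ch2^{-j}$. ∎

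For the next two lemmas, fix a slot $j$ and a Lipschitz vector field $b$ with $|b|\le G$. Write
$$
x_k=x_k^\circ+2^{-1/2}\int_0^{k\eta}e^{-(k\eta-s)/h}\,dW_s ,
$$
where $x^\circ$ is independent of $W$. Condition on $x^\circ$ and on the noises in the other slots. Let $\theta(\zeta)$ solve (3) when slot $j$ has noise $\eta^{-1/2}A_j\zeta$.

**Lemma B.4 (Smoothing).** *Let $t\ge0$ be a grid time with $0<a:=k\eta-t\le2h$. Then $\Psi(\zeta)=\mathbb E[b(\theta_k(\zeta))\mid W_{[0,t]}]$ satisfies $\|\nabla\Psi\|_{\rm F}\le CG\sqrt{h_j/a}$ almost everywhere.*

*Proof.* We use coupling by change of measure (Arnaudon et al., 2006). By Lemma B.3, changing $\zeta$ to $\zeta'$ changes the noise term in (3) by at most $\rho=C\sqrt{h_j}|\zeta-\zeta'|$ at each grid point.

Let $\theta'$ be the solution for $\zeta'$ when a drift $w$ is added to $W$ on $[t,k\eta]$. Up to time $t$, we have $|\theta_i'-\theta_i|\le2\rho$. The noise term and the forces before time $t$ therefore contribute a vector $v$ with $|v|\le2\rho$ to $\theta_k'-\theta_k$. This vector is known at time $t$.

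On each later step $i<k$, choose a constant drift $w_i$ whose contribution at time $k\eta$ cancels both $(\eta/a)v$ and the contribution of $\nabla F(\theta_i')-\nabla F(\theta_i)$. This choice is adapted, and it gives $\theta_k'=\theta_k$.

The drift has weight at least $2^{-1/2}e^{-2}\eta$, and the force has weight at most $2\eta$. So
$$
|w_i|\le C\big(\rho/a+\kappa|\theta_i'-\theta_i|\big).
$$
Consequently $M=\max_{i\le k}|\theta_i'-\theta_i|$ satisfies $M\le C\rho+Ch\kappa M$. Thus $M\le C\rho$ and $\int|w|^2\le C\rho^2/a$.

Let $\mathcal E$ be the Girsanov density that makes the shifted motion Brownian. With expectations conditional on $W_{[0,t]}$,
$$\Psi(\zeta')-\Psi(\zeta)=\mathbb E[(\mathcal E-1)b(\theta_k)],\qquad \mathbb E(\mathcal E-1)^2\le e^{C\rho^2/a}-1.$$
Apply Cauchy–Schwarz to each coordinate $\alpha$ and let $\zeta'\to\zeta$. This gives
$$|\nabla\Psi_\alpha|^2\le C(h_j/a)\,\mathbb E\,b_\alpha(\theta_k)^2.$$
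Summing over $\alpha$ proves the lemma, with no factor of $d$. ∎

**Lemma B.5 (Dimension-free averaging).** *Under Rule I, let $\zeta,\zeta'$ be independent standard Gaussians, and put $E=b(\theta(\zeta))-b(\theta(\zeta'))$. Then $\|A_j^{-1}E\|$ has $L^J$ norm at most $CJ^3G$.*

*Proof.* We use a multiscale martingale decomposition, as in stochastic sewing (Lê, 2020). Let $\mathcal F_t=\sigma(\zeta,\zeta',W_{[0,t]})$. Call the consecutive intervals of length $h_i$ the *$i$-blocks*.

Let $t_i(k)$ be the left endpoint of the $i$-block that precedes the one containing $k\eta$, or $0$ if there is none. It is nondecreasing in $i$. Put
$$E_k^{(i)}=\mathbb E[E_k\mid\mathcal F_{t_i(k)}]\quad(0\le i\le J),\qquad E^{(J+1)}=E.$$
We have $E_0=0$. For $k\ge1$ and $i\le J$, Lemma B.4 and (F3) give
$$
\|E_k^{(i)}\|_{L^J}\le C\sqrt J\,G\sqrt{h_j/\min(h_i,k\eta)} .
$$
Hence the averages of $E^{(i)}$ and of $E^{(i+1)}$ over any $i$-block have $L^J$ norm at most $C\sqrt JG2^{i-j}$. For $E^{(J+1)}$, this follows from $|E_k|\le2G$.

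Now decompose
$$
\Pi_lE=\Pi_lE^{(l)}+\sum_{i=l}^J\Pi_l\big(E^{(i+1)}-E^{(i)}\big).
$$
The average of $E^{(i+1)}-E^{(i)}$ over an $i$-block is measurable at the end of that block. It has conditional mean zero at the start of the preceding block. So the even blocks and the odd blocks each give martingale differences.

An $l$-block contains $4^{i-l}$ such blocks. By (F4), each entry of the $i$-th summand has $L^J$ norm at most
$$C\sqrt J\,2^{l-i}\cdot\sqrt JG2^{i-j}=CJG2^{l-j}.$$
Sum over $i$, and use $|E_k|\le2G$ when $l>j$. By Minkowski's inequality, $\|\Delta_lE\|$ has $L^J$ norm at most $CJ^2G2^{-(j-l)_+}$. The lemma follows from
$$\|A_j^{-1}E\|^2=(J+1)\sum_l4^{(j-l)_+}\|\Delta_lE\|^2.\qquad ∎$$

## C Lower Bounds

Auxiliary symbols in this appendix are independent of those in Appendix B.

### C.1 Proof of Theorem 3

Suppose that a protocol uses $R\le c\sqrt\kappa\log d$ rounds. Put
$$B=R+1,\qquad D=\lfloor d/(B+1)\rfloor,\qquad \varkappa=\kappa/32.$$
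Split the parameter into blocks $\theta_0,\dots,\theta_B\in\mathbb R^D$. Leftover coordinates carry no data. The prior mean is $(v_0,0,\dots,0)$, where $v_0\sim\gamma:=\mathcal N(0,I_D)$. Below, "with high probability" means with probability $1-o(1)$ as $d\to\infty$.

**The instance.** Draw independent Haar matrices $U_1,\dots,U_B\in SO(D)$. Link $t$ joins blocks $t-1$ and $t$. One client owns the odd links and the other owns the even links. Set
$$
\Sigma(U)=\begin{pmatrix}I&-\varrho U^\top\\-\varrho U&I\end{pmatrix},\qquad \varrho=1-1/\varkappa .
$$
Take $p=D$ for Assumption 2 and $p=1$ for Assumption 3.

For each link $t$, draw $n_0=\lceil D^{5/4}/\sqrt p\rceil$ matrices $X\in\mathbb R^{p\times2D}$ with independent $\mathcal N(0,\Sigma(U_t)/p)$ rows. Write $X\theta$ for $X$ applied to $(\theta_{t-1},\theta_t)$. Each matrix contributes the loss $(\varkappa/n_0)H(|X\theta|)$, where
$$H(0)=H'(0)=0,\qquad H''(u)=\min\{1,(2-|u|/\Lambda)_+\},\qquad \Lambda=\sqrt D\log D.$$
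If $\|X\|_{\rm op}>4\sqrt{D/p}$, its loss is defined to be zero. With high probability this never happens.

For $p=1$, each matrix is a record. For $p=D$, a client's $i$-th record consists of the $i$-th matrices of all its links. In both cases, each record's loss is convex and has Lipschitz constant at most $6\sqrt B\varkappa D^{-1/4}\log D\le d^{-1/5}$.

For $p=D$, the links of one client touch disjoint blocks. So $\beta=16\varkappa/n_0$ and $n\beta=\kappa$, as Assumption 2 requires.

Let $Q=I+(\varkappa/n_0)\sum_X X^\top X$ and $\bar Q=I+\varkappa\sum_t\Sigma(U_t)$, with each term placed in its blocks. The standard bound for Gaussian sample covariances gives, with high probability,
$$
\|Q-\bar Q\|_{\rm op}\le C\varkappa D^{-1/8},\qquad I\preceq\bar Q\preceq(1+4\varkappa)I .\tag{9}
$$
For $p=1$, take $\beta_z=\varkappa|X|^2/n_0\le d^{-1/5}$. The Hessian of the loss is Lipschitz with constant $\beta_z|X|/\Lambda\le\beta_z$. So (9) gives Assumption 3 with $\lambda=1$.

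**The posterior is nearly Gaussian.** Let $\pi_0=\mathcal N(\theta^\sharp,Q^{-1})$, where $\theta^\sharp=Q^{-1}\theta_{\rm pr}$. We claim that, with high probability, $|X\theta^\sharp|\le\Lambda/2$ for all $X$.

For $p=D$, this follows from $|\theta^\sharp|\le|v_0|$. For $p=1$, the Sherman–Morrison formula gives $|X\theta^\sharp|\le|XQ_{-X}^{-1}\theta_{\rm pr}|$, where $Q_{-X}$ omits $X$. The expression inside the last absolute value is conditionally a centered Gaussian with variance at most $2|v_0|^2$. A union bound proves the claim.

Under $\pi_0$, the vector $X(\theta-\theta^\sharp)$ is a centered Gaussian with second moment at most $16D$. The gradients of the potentials of $\pi$ and $\pi_0$ agree unless some $|X\theta|>\Lambda$. The log-Sobolev inequality for $\pi$ therefore gives
$$\mathrm{KL}(\pi_0\|\pi)\le D^Ce^{-(\log D)^2/C}=o(1).$$

**The posterior reveals the end of the chain.** Rotating block $t$ by $(U_t\cdots U_1)^{-1}$ turns $\bar Q$ into a scalar tridiagonal matrix tensored with $I_D$. Thus block $t$ of $\bar Q^{-1}\theta_{\rm pr}$ is $\chi_tU_t\cdots U_1v_0$, where $\chi_0\ge1/(5\varkappa)$ and
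$$
\chi_{B-1}=\Big(1+\frac2{\varkappa-1}\Big)\chi_B,\qquad
\chi_{t-1}+\chi_{t+1}=\Big(2+\frac3{\varkappa-1}\Big)\chi_t\quad(0<t<B).
$$
Define $\omega>0$ by $2\cosh\omega=2+3/(\varkappa-1)$, so that $\omega\le3/\sqrt\varkappa$. Backward induction gives $1\le\chi_{t-1}/\chi_t\le e^\omega$. For small $c$, it follows that $\chi_B\ge D^{-0.01}$.

Put $\bar v=U_B\cdots U_1v_0$. By (9), a sample $\theta\sim\pi$ satisfies $|\theta_B|\le4\sqrt D$ and $\langle\theta_B,\bar v\rangle\ge D^{0.99}/2$ with high probability.

For the analysis only, define
$$
v_t=\sqrt{1-1/D}\;U_tv_{t-1}+D^{-1/2}\zeta_t ,
$$
where the $\zeta_t$ are independent with law $\gamma$. Then $v_t\sim\gamma$ and $\mathbb E|v_B-\bar v|^2\le2B$.

Let $u$ be the unit vector in the direction of block $B$ of the protocol's output. If the total variation error is at most $1/2$, then $\langle u,v_B\rangle\ge D^{0.49}/10$ with probability at least $1/2-o(1)$. Hence
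$$
\mathbb E\langle u,v_B\rangle^2\ge D^{0.98}/300 .\tag{10}
$$

**A private protocol advances one link per round.** Let $\mathcal T_t$ contain the server's randomness, all public randomness, and the first $t$ rounds. Put $\mathcal G_t=(\mathcal T_t,v_0,\dots,v_t)$ and
$$
\mathcal D_t=\mathbb E\,\mathrm{KL}\big(\operatorname{law}(v_{t+1}\mid\mathcal G_t)\,\|\,\gamma\big),\qquad \mathcal D_{-1}=0 .
$$
Assign $(U_t,\zeta_t)$ to the owner of link $t$. Each client message and each $v_t$, $t\ge1$, is computed by one client from its own variables and earlier items. Thus the two clients' variables are independent given $\mathcal G_t$.

Let $\mathcal H$ consist of $\mathcal G_{t-1}$ and the round-$t$ message of the owner of link $t+1$. For $t=0$, take $\mathcal H=\mathcal T_0$. Given $\mathcal H$, the pair $(U_{t+1},\zeta_{t+1})$ is independent of $v_t$ together with the other client's round-$t$ message. The conditional law of $v_t$ has expected divergence $\mathcal D_{t-1}$ from $\gamma$.

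Lemma C.1 gives $I(U_{t+1};\mathcal H)\le C\varkappa^2D^{3/2}$. Apply Lemma C.2 given $\mathcal H$, with $k=\lceil D^{3/4}\rceil$, and then Jensen's inequality. We obtain
$$
\mathcal D_t\le\mathcal D_{t-1}+CD^{3/4}(\varkappa^2+\log D).
$$
Hence $\mathcal D_R\le D^{0.8}$.

The vector $u$ is determined by $\mathcal G_R$. Entropy duality, applied to $\langle u,\cdot\rangle^2/4$, gives $\mathbb E\langle u,v_B\rangle^2\le4\mathcal D_R+2$. This contradicts (10). ∎

**Lemma C.1.** *Let $O$ consist of $v_0$, all $\zeta_s$, and all $U_s$ with $s\ne t$. Then $I(U_t;\mathcal T_R\mid O)\le C\varkappa^2D^{3/2}$.*

*Proof.* We bound the Fisher information by privacy, as in Cai et al. (2024). We then convert it to mutual information by a log-Sobolev inequality, as in Aras et al. (2019).

Condition on $O$, and write $U=U_t$ and $\mathcal T=\mathcal T_R$. Let $X_i$ be the $i$-th matrix of link $t$, and let $s_i$ be the gradient on $SO(D)$ of its log-density. Since $\Sigma\succeq I/\varkappa$, the variance of $s_i$ in a unit tangent direction is
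$$\tfrac p2\|\Sigma^{-1/2}\dot\Sigma\,\Sigma^{-1/2}\|_{\rm F}^2\le p\varkappa^2.$$

By privacy, the transcript laws are mutually absolutely continuous. The densities of the $X_i$ and their derivatives in $U$ are dominated by a multiple of one Gaussian density. We may therefore differentiate under the integral, and the score of the transcript is $\sum_i\mathbb E[s_i\mid\mathcal T,U]$.

Fix $U$. By Cauchy–Schwarz and the symmetry of $\chi^2$-information,
$$
\mathbb E\big|\mathbb E[s_i\mid\mathcal T]\big|^2\le p\varkappa^2\,\mathbb E\,\chi^2\big(\operatorname{law}(\mathcal T\mid X_i)\,\|\,\operatorname{law}(\mathcal T)\big)\le(e-1)p\varkappa^2 .
$$
The last step uses (F1), joint convexity of $\chi^2$, and the independence of $X_i$ from the other matrices.

So the transcript's score has second moment at most $2n_0^2p\varkappa^2$. Apply (F5) to the posterior of $U$ and average over $\mathcal T$. The mutual information is at most $Cn_0^2p\varkappa^2/D\le C\varkappa^2D^{3/2}$. ∎

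**Lemma C.2.** *Let $U\in SO(D)$, $v\in\mathbb R^D$ and $\zeta\sim\gamma$ be independent. Put $v'=\sqrt{1-1/D}\,Uv+D^{-1/2}\zeta$. For every integer $1\le k<D$,*
$$
\mathbb E\,\mathrm{KL}(\operatorname{law}(v'\mid v)\|\gamma)\le\mathrm{KL}(v\|\gamma)+\frac{\mathrm{KL}(U\|\mathrm{Haar})}k+\frac k2\log\big(1+D\,\mathbb E|v|^2\big).
$$

*Proof.* Let the columns of $V$ be $k$ independent copies of $v$. Form $V'$ using the same $U$ and independent noises. Relative entropy to a product measure is superadditive, so $k$ times the left side is at most $\mathbb E\,\mathrm{KL}(\operatorname{law}(V'\mid V)\|\gamma^k)$.

Let $V''$ be defined like $V'$, but with a Haar rotation. The conditional density of $V''$ relative to $\gamma^k$ is rotation invariant. Given $V$, an invariant function has the same law under $V'$ and $V''$. The last expectation therefore equals
$$
\mathbb E\,\mathrm{KL}\big(\operatorname{law}(V'\mid V)\,\|\,\operatorname{law}(V''\mid V)\big)+\mathrm{KL}(V''\|\gamma^k)+I(V;V'').
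$$
By data processing, the first term is at most $\mathrm{KL}(U\|\mathrm{Haar})$ and the second is at most $k\,\mathrm{KL}(v\|\gamma)$.

For the third term, put $M=(V^\top V)^{1/2}$. Since $k<D$, we can generate $V''$ by padding $\sqrt{1-1/D}\,M$ with zero rows, adding Gaussian noise of variance $1/D$, and applying a Haar rotation. Only $k^2$ entries carry signal, and their total power is at most $k\,\mathbb E|v|^2$. The Gaussian channel capacity bound gives
$$I(V;V'')\le\tfrac{k^2}2\log(1+D\,\mathbb E|v|^2).\qquad ∎$$

### C.2 Proof of Proposition 4

This is a version of the known $\sqrt N$ barrier for distributed summation (Beimel et al., 2008).

Let $k=\lfloor1/\mu\rfloor$. Client $c$ has $k$ losses $-Gs_c\theta$, with independent uniform signs $s_c$, and its other losses vanish. Then $\pi=\mathcal N(Gk\sum_cs_c,1)$.

Draw $s'$ independently from the conditional law of $s$ given the transcript. That law is a product over clients. By group privacy, $\mathbb P(s_c\ne s_c')\ge\Phi(-1/2)>0.3$.

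Put $M=\sum_c(s_c-s'_c)/2$. Given the transcript and the set of disagreements, $M$ is a sum of independent uniform signs. Hence $\mathbb EM^2\ge0.3N$ and $\mathbb EM^4\le3N\,\mathbb EM^2$. The Paley–Zygmund inequality gives
$$\mathbb P\big(2|M|\ge\sqrt{0.3N}\big)>0.05.$$

The output is within $3$ of $Gk\sum_cs_c$ except with probability $0.013$, and the same holds for $s'$. So $\mathbb P(2Gk|M|>6)\le0.026$. It follows that $Gk\sqrt{0.3N}\le6$. Since $k\ge1/(2\mu)$, the claim follows. ∎

## D Proof of Proposition 5

**Encoding.** We use minimal random coding (Havasi et al., 2019; Shah et al., 2022). Make the server's noise public, so that the clients can compute the broadcasts from the forwarded messages.

A whitened reply has law $\mathcal N(a,I)$, where $a=\sqrt{N\eta}A_j^{-1}\sum_{z\in\mathcal S_c}D_z^j$. The client sends the time-constant component of this reply as one vector. Let $a^\perp$ be the remaining component of $a$. The client also sends the integer
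$$
b=\big\lceil\big(\big||a^\perp|+\zeta_0\big|+J\big)^2\big\rceil,\qquad \zeta_0\sim\mathcal N(0,1).
$$
This is a function of a Gaussian mechanism whose sensitivity is at most that of $a$. Moreover, $b\ge|a^\perp|^2$ except with probability $e^{-J^2/2}$.

The client then repeats the following step $b$ times. From a fresh public list of $M=b^24^J$ standard Gaussians $Z_i$ in the non-constant subspace, it selects and sends an index with probability proportional to
$$w_i=\exp\big(\langle a^\perp,Z_i\rangle/\sqrt b-|a^\perp|^2/(2b)\big).$$
The decoded component is the sum of the selected vectors divided by $\sqrt b$.

Compare this with an ideal step, which plants a draw from $\mathcal N(a^\perp/\sqrt b,I)$ at a uniform index. The two joint laws of list and index have densities $w_i/\bar w$ and $w_i$, where $\bar w$ is the average weight. When $b\ge|a^\perp|^2$, their total variation distance is
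$$\tfrac12\mathbb E|\bar w-1|\le\tfrac12\sqrt{(e-1)/M}\le2^{-J}/b.$$

In the ideal protocol, the decoded reply has exactly the law $\mathcal N(a,I)$. By sufficiency, the lists and indices can be simulated from this reply and $b$. So the ideal protocol is $\sqrt2\mu$-private. Over all rounds, the real protocol differs from it by at most $\mathsf P2^{-J}\le\epsilon$ in total variation. Since $|a|\le\mathsf P$, the expected length of a message is $\widetilde O(1+\mathbb E|a^\perp|^2)$ bits.

**Bounding the signal.** Define $u^{s,j}$ and $\delta^{s,j}$ as in the proof of Theorem 2, and put $d_s=\max_j2^j\|u^{s,j}-u^{s-1,j}\|$. Let $e$ be the largest value of $2^j\|\eta^{-1/2}\mathcal IA_j\zeta\|$ among the slot noises of the window. Lemma B.3 gives $\mathbb Ee^2\le CJ^2d$.

Under both rules, the level-$j$ increments of any set of records sum to a path of norm at most $\kappa\|\delta^{s,j}\|\le\kappa2^{1-j}d_s$, for $j\ge1$. Let $q$ be the first broadcast of the window. Then
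$$
d_1\le2h\|\nabla F(q)\|+4h\kappa d_1+2e,\qquad d_s\le4h\kappa(d_s+d_{s-1})+2e\quad(s\ge2).
$$
Since $|\nabla F(0)|\le2\kappa|\theta^*|$, we obtain $d_s\le C(\|q\|+|\theta^*|+e)$. Every broadcast in the window has norm at most $CJ(\|q\|+|\theta^*|+e)$.

At level zero, subtracting the constant path $\nabla F_c(0)$ does not change $a^\perp$. Hence at every level,
$$
\mathbb E|a^\perp|^2=\widetilde O\big(N\kappa^2(\mathbb E\|q\|^2+|\theta^*|^2+d)\big).
$$

It remains to bound $\mathbb E\|q\|^2$. The invariant law of (1) is $1$-strongly log-concave. The relative entropy to it does not increase, and is initially at most $C\kappa^2(d+|\theta^*|^2)$. By Talagrand's inequality, applied at time $0$ and at time $t$, the exact state has second moment at most $C\kappa^2(d+|\theta^*|^2)$.

The comparison in Lemma B.2, applied to the whole state, and the fourth-moment bound there transfer this estimate to the algorithm. Finally, $q$ is the force-free path started from the current state. So $\mathbb E\|q\|^2\le C\kappa^2(d+|\theta^*|^2)$, which gives the stated length. ∎
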